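\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,xspace,cite}

\newcommand{\ELHr}{\ensuremath{\mathcal{ELH}^r}\xspace}
\newcommand{\NV}{\mathsf{N_V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Fi}{\mathsf{F}}
\newcommand{\La}{\mathsf{L}}
\newcommand{\ran}{\mathsf{ran}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}[1]{\langle #1\rangle}
\newcommand{\PTime}{\textsc{PTime}\xspace}
\newcommand{\NP}{\textsc{NP}\xspace}
\newcommand{\PSpace}{\textsc{PSpace}\xspace}

\title{A Trichotomy for Provenance in \ELHr\\ with Idempotent Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We classify the complexity of deciding whether an annotated \ELHr TBox, in the
restricted syntax used for provenance, entails a subsumption between concept
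names with a given monomial. The product may be specified by any fixed set of
monoid identities that implies idempotency. Pe\~naloza gave an \NP upper bound
for the commutative product and a \PTime bound for the left-absorbing one. We
show that, under the model-theoretic semantics, the problem is \PTime-complete
for four products, \PSpace-complete if idempotency is the only identity, and
\NP-complete for each of the infinitely many others. Without range restrictions,
it is \PTime-complete for every non-commutative product in this family.
\end{abstract}

\section{Introduction}

Semiring provenance explains a consequence by multiplying the labels of the facts
and axioms from which it was obtained. It originates in databases~\cite{GKT07}
and has been carried over to lightweight description logics~\cite{CLOPX19,BOPP20}.
How much a monomial says about a derivation depends on the laws of the product.
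If the product is commutative and idempotent, only the set of labels survives.
Weaker laws retain information about the order in which the labels were used, and
one would like to know what this information costs.

The basic decision problem is whether a TBox entails a subsumption with a given
monomial. For \ELHr and a commutative idempotent product, Bourgaux et
al.~\cite{BOPP20} placed it in \PSpace. Pe\~naloza~\cite{Pen21} lowered the bound
to \NP, and obtained \PTime for the \emph{left-absorbing} product, which remembers
the first occurrence of each label. The later study~\cite{BOP26} covers richer
logics and several semirings, all of them commutative. For Datalog, the analogous
problem for why-provenance, which is also commutative, is
\NP-complete~\cite{CLPS24}. The two products of~\cite{Pen21} lie near the bottom
of an infinite lattice of equational theories of idempotent monoids~\cite{Wis86}.
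We know of no bounds for the theories higher up.

In this paper we determine the complexity for the whole lattice; see
Table~\ref{tab:results}. The \NP bound extends to every idempotent product that
obeys some identity not implied by idempotency. It extends no further unless
$\NP=\PSpace$, since idempotency alone makes the problem \PSpace-complete. For
non-commutative products, all the hardness beyond \PTime is caused by range
restrictions, which copy the annotation of an edge to its target.

\begin{table}[tb]
\caption{Complexity of monomial entailment for a fixed idempotent product. All
entries are completeness results. The \NP upper bound for $xy\approx yx$ and a
\PTime bound for $xyx\approx xy$ appear in~\cite{Pen21}.}
\label{tab:results}
\centering
\begin{tabular}{@{}l@{\qquad}c@{\qquad}c@{}}
\toprule
identities besides $xx\approx x$ & \ELHr & no range restrictions\\
\midrule
$x\approx 1$ (trivial) & \PTime & \PTime\\
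$xy\approx yx$ (commutative) & \NP & \NP\\
$xyx\approx xy$ (left-absorbing) & \PTime & \PTime\\
$xyx\approx yx$ (right-absorbing) & \PTime & \PTime\\
$xyxzx\approx xyzx$ (regular) & \PTime & \PTime\\
none (free) & \PSpace & \PTime\\
every other theory & \NP & \PTime\\
\bottomrule
\end{tabular}
\end{table}

From~\cite{Pen21} we take the idea of treating provenance as a formal language and
intersecting it with an automaton for the monomial. Because of the copying, our
languages are generated by macro grammars~\cite{Fis68}. The upper bounds rest on
two new results. First, for each non-commutative product in the lattice, the words
equivalent to a monomial are recognised by a non-deterministic finite automaton
(NFA) of polynomial size. Second, every generated word is equivalent to one with a
small derivation. Automata have been used before to test equality in free
idempotent monoids~\cite{RR10,CM22}; those automata read addresses of factors,
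whereas ours read the equivalent words themselves.

\section{Preliminaries}

A \emph{monomial} is a word over a countably infinite set $\NV$ of variables, and
the unit $1$ is the empty word $\eps$. The \emph{content} $c(u)$ is the set of
letters of $u$. A \emph{product theory} is a congruence $\approx$ on $\NV^*$ that
contains $xx\approx x$ and is closed under substituting words, possibly empty, for
variables. In other words, it is the equational theory of a variety of idempotent
monoids. The sum of the semiring plays no role in our problem.

Product theories have an explicit description, which we give in the notation
of~\cite{CM22}. For $u\neq\eps$, let $u\circ0$ be the longest prefix and $u\circ1$
the longest suffix of $u$ with $|c(u)|-1$ different letters, and let
$\eps\circ0=\eps\circ1=\eps$. This extends to \emph{addresses} $\pi\in\{0,1\}^*$ by
$u\circ\eps=u$ and $u\circ\pi d=(u\circ\pi)\circ d$. For $P\subseteq\{0,1\}^*$ put
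\[
u\approx_P v\quad\text{iff}\quad c(u\circ\pi)=c(v\circ\pi)\text{ for all }\pi\in P .
\]
Let $\Fi_0=\La_0=\{\eps\}$, $\Fi_{n+1}=0^*\La_n$ and $\La_{n+1}=1^*\Fi_n$.

\begin{proposition}[\cite{Wis86,GP89,GR52}]\label{prop:list}
The product theories are exactly the relations $\approx_P$ where $P$ is
$\emptyset$, $\{\eps\}$, $\{0,1\}^*$, or one of $\Fi_n$, $\La_n$, $\Fi_n\cup\La_n$
with $n\ge1$.
\end{proposition}

The list of varieties is due to Wismath~\cite{Wis86}, and the case $\{0,1\}^*$ is
the theorem of Green and Rees~\cite{GR52}. Gerhard and Petrich~\cite{GP89} express
the case $\Fi_n$ through the invariants $i_2(u)=i_2(u\circ0)\,a$ and
$i_{n+1}(u)=i_{n+1}(u\circ0)\,a\,\bar\imath_n(u)$ for $n\ge 2$. Here $a$ is the
letter that follows $u\circ0$, the bar denotes the left-right dual, and $\eps$ is
mapped to itself. Unfolding the recursion shows that $i_{n+1}(u)=i_{n+1}(v)$ iff
$u\approx_{\Fi_n}v$. Unions of address sets correspond to joins of varieties.

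The sets $\emptyset$, $\{\eps\}$, $\Fi_1$, $\La_1$ and $\Fi_1\cup\La_1$ yield the
first five rows of Table~\ref{tab:results}, in this order. Every other set in the
list contains $\Fi_2$ or $\La_2$. All theories except the first two are
\emph{non-commutative}. The set $\{0,1\}^*$ yields the \emph{free} theory, which we
denote by $\sim$; it is contained in all the others.

\begin{proposition}[\cite{SS82}]\label{prop:rewrite}
The rules $yy\to y$, and $yzy'\to yy'$ for $c(z)\subseteq c(y)=c(y')$, where
$y,z,y'$ are non-empty words, form a terminating and confluent rewriting system
that generates $\sim$.
\end{proposition}

Thus each $\sim$-class has a unique irreducible word, which arises from every
member of the class by deleting letters. It is computable in polynomial time, since
each step shortens the word and can be found by trying all factorisations. Moreover,
\begin{equation}\label{eq:absorb}
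yzy\sim y\qquad\text{whenever }c(z)\subseteq c(y).
\end{equation}

We use the restricted syntax of \ELHr from~\cite{BOPP20,Pen21}. Concepts are given
by $C::=A\mid\top\mid C\sqcap C\mid\exists R.C$, for concept names $A$ and role
names $R$. Axioms have the forms $C\sqsubseteq A$, $C\sqsubseteq\exists R$,
$R\sqsubseteq S$ and $\ran(R)\sqsubseteq A$; the last are \emph{range restrictions}.
An \emph{annotated TBox} $\T$ is a finite set of pairs $(\alpha,v)$, where $\alpha$
is an axiom and $v\in\NV\cup\{1\}$.

Fix a product theory and let $M=\NV^*/{\approx}$; we denote elements of $M$ by
words representing them. An \emph{interpretation} $\I$ has a non-empty domain
$\Delta$ and assigns sets $A^\I\subseteq\Delta\times M$ and
$R^\I\subseteq\Delta\times\Delta\times M$ to the names. We let
$\top^\I=\Delta\times\{1\}$, $(\exists R)^\I=(\exists R.\top)^\I$, and
\begin{align*}
(C\sqcap D)^\I&=\{(d,\mu\mu')\mid(d,\mu)\in C^\I,\ (d,\mu')\in D^\I\},\\
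(\exists R.C)^\I&=\{(d,\mu\mu')\mid(d,e,\mu)\in R^\I,\ (e,\mu')\in C^\I
   \text{ for some }e\},\\
\ran(R)^\I&=\{(e,\mu)\mid(d,e,\mu)\in R^\I\text{ for some }d\}.
\end{align*}
The interpretation satisfies $(E\sqsubseteq E',m)$ if $(\bar d,\mu)\in E^\I$ always
implies $(\bar d,\mu m)\in E'^\I$, where $\bar d$ is an element or, for roles, a
pair of elements.\footnote{The definition in~\cite{Pen21} has $m\mu$, while its
non-commutative example multiplies in our order. The choice does not affect our
results; see Remark~\ref{rem:side}.} Models and entailment are defined as usual.
\emph{Monomial entailment} is the problem of deciding, given $\T$, concept names
$A_0,B_0$ and a word $m$, whether $\T\models(A_0\sqsubseteq B_0,m)$. The product
theory is not part of the input.

\begin{example}\label{exa:copy}
Let $\T$ consist of $(\top\sqsubseteq\exists R,u)$, $(\ran(R)\sqsubseteq B_1,v_1)$,
$(\ran(R)\sqsubseteq B_2,v_2)$ and
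$(A\sqcap\exists R.(B_1\sqcap B_2)\sqsubseteq B,w)$. Then $\T$ entails
$A\sqsubseteq B$ with the monomial $u\cdot uv_1\cdot uv_2\cdot w$, which contains
three copies of the annotation of one edge. It simplifies to $uv_1v_2w$ in the
left-absorbing theory, to $v_1uv_2w$ in the right-absorbing theory, and only to
$uv_1uv_2w$ in the free theory.
\end{example}

\section{The Grammar}

We describe derivations by inside-out macro grammars~\cite{Fis68} with a single
parameter. Reserve a variable $\Box$, and write $y[z]$ for the result of replacing
every $\Box$ in $y$ by the word $z$. Every product theory is compatible with this
operation: $y\approx y'$ and $z\approx z'$ imply $y[z]\approx y'[z]\approx y'[z']$.

A \emph{grammar} $G$ over a finite set $\Sigma\subseteq\NV\setminus\{\Box\}$ has
finitely many rules $X\to e$. The expression $e$ is built from nonterminals and
elements of $\Sigma\cup\{\Box,\eps\}$ by concatenation and substitution $e_1[e_2]$.
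On languages, substitution means $K[K']=\{y[z]\mid y\in K,\ z\in K'\}$, so all
occurrences of $\Box$ receive the \emph{same} word. The languages $\Lang(X)$ are
the least ones closed under the rules. There is a start symbol $X_0$, and we only
consider grammars for which $\Lang(G):=\Lang(X_0)$ is contained in $\Sigma^*$.
A grammar without $\Box$ and substitution is context-free.

Naming subexpressions brings a grammar into \emph{normal form}, with rules $X\to a$
for $a\in\Sigma\cup\{\Box,\eps\}$, $X\to YZ$ and $X\to Y[Z]$. A \emph{derivation} is
then a binary tree of rule applications. A node $t$ carries a nonterminal $X_t$ and
yields a word $u_t\in\Lang(X_t)$; its children, if any, are called $t_1$ and $t_2$.

Given $\T,A_0,B_0$ and $m$, choose a fresh variable $x$. The grammar $G_\T$ has
nonterminals $\nt{R,S}$ for role names $R,S$ of $\T$, and $\nt{\tau,C}$, where
$\tau$ is $*$ or a role name of $\T$, and $C$ is $A_0$, $B_0$, a concept name of
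$\T$, or a subconcept of a left-hand side. Its rules are in Table~\ref{tab:rules}.
For $\tau=*$ the parameter stands for the annotation with which an element belongs
to $A_0$. For $\tau=R$ it stands for the annotation of an incoming $R$-edge.

\begin{table}[tb]
\caption{The rules of $G_\T$, besides the start rule $X_0\to\nt{*,B_0}[x]$.}
\label{tab:rules}
\centering
\begin{tabular}{@{}l@{\quad}l@{\qquad}l@{}}
\toprule
(G1)&$\nt{\tau,\top}\to\eps$\\
(G2)&$\nt{*,A_0}\to\Box$\\
(G3)&$\nt{R,R}\to\Box$\\
(G4)&$\nt{\tau,C\sqcap D}\to\nt{\tau,C}\nt{\tau,D}$\\
(G5)&$\nt{\tau,A}\to\nt{\tau,C}\,v$&if $(C\sqsubseteq A,v)\in\T$\\
(G6)&$\nt{R,S'}\to\nt{R,S}\,v$&if $(S\sqsubseteq S',v)\in\T$\\
(G7)&$\nt{R,A}\to\nt{R,S}\,v$&if $(\ran(S)\sqsubseteq A,v)\in\T$\\
(G8)&$\nt{\tau,\exists S.C}\to(\nt{R,S}\nt{R,C})[\nt{\tau,D}\,v]$
    &if $(D\sqsubseteq\exists R,v)\in\T$\\
\bottomrule
\end{tabular}
\end{table}

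\begin{lemma}\label{lem:togrammar}
For every product theory, $\T\models(A_0\sqsubseteq B_0,m)$ iff $u\approx xm$ for
some $u\in\Lang(G_\T)$. If $\T$ has no range restrictions, then a context-free
grammar for $\Lang(G_\T)$ is computable in polynomial time.
\end{lemma}

\begin{proof}
Let $\I$ be a model of $\T$. Say that $d$ has type $(*,\mu)$ if
$(d,\mu)\in A_0^\I$, and type $(R,\mu)$ if $(d',d,\mu)\in R^\I$ for some $d'$. We
prove two statements by induction on derivations:
\begin{itemize}
\item if $d$ has type $(\tau,\mu)$ and $u\in\Lang\nt{\tau,C}$, then
$(d,u[\mu])\in C^\I$;
\item if $(d',d,\mu)\in R^\I$ and $u\in\Lang\nt{R,S}$, then $(d',d,u[\mu])\in S^\I$.
\end{itemize}
Rules (G1)--(G7) restate the definitions. For (G8), let $u=(yy')[zv]$ with
$y\in\Lang\nt{R,S}$, $y'\in\Lang\nt{R,C}$ and $z\in\Lang\nt{\tau,D}$. Then
$(d,z[\mu])\in D^\I$, so there is $e$ with $(d,e,\mu')\in R^\I$, where
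$\mu'=z[\mu]v$. Hence $(d,e,y[\mu'])\in S^\I$ and $(e,y'[\mu'])\in C^\I$, and
$y[\mu']y'[\mu']=u[\mu]$ as required. Now suppose that $u\in\Lang\nt{*,B_0}$ and
$u[x]\approx xm$. Substituting for $x$ gives $u[\mu]\approx\mu m$ for every $\mu$,
so $\I$ satisfies $(A_0\sqsubseteq B_0,m)$.

For the converse, define $\I$ on the set of all pairs $(\tau,\mu)$ with
$\mu\in\Sigma^*$. Let $S^\I$ consist of the triples $((\tau,\mu),(R,\mu'),y[\mu'])$
such that $y\in\Lang\nt{R,S}$ and $\mu'=z[\mu]v$ for some
$(D\sqsubseteq\exists R,v)\in\T$ and $z\in\Lang\nt{\tau,D}$. For concept names $C$
put
\[
C^\I=\{((\tau,\mu),u[\mu])\mid u\in\Lang\nt{\tau,C}\}.
\]
By structural induction this equation holds for all concepts used in $G_\T$,
because (G1), (G4) and (G8) are the only rules for $\top$, conjunctions and
existential restrictions. The axioms $D\sqsubseteq\exists R$ are then satisfied by
(G3), and the others by (G5)--(G7). So $\I$ is a model, and $((*,x),x)\in A_0^\I$
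by (G2). The entailment gives $((*,x),xm)\in B_0^\I$, that is, $u[x]\approx xm$ for
some $u\in\Lang\nt{*,B_0}$.

Each word of $\nt{R,S}$ has exactly one $\Box$, at its beginning. Without (G7), an
induction shows that no word of $\nt{R,C}$ contains $\Box$. We may then replace the
right-hand sides of (G2), (G3) and (G8) by $x$, $\eps$ and
$\nt{\tau,D}\,v\,\nt{R,S}\nt{R,C}$, and start from $\nt{*,B_0}$.\qed
\end{proof}

For the lower bounds we need a translation in the other direction. Call a grammar
$G$ \emph{guarded} if all its substitutions have the form $(\Box e_1)[e_2]$. After
naming subexpressions, its rules have the forms $X\to a$, $X\to YZ$ and
$X\to(\Box Y)[Z]$. Regard the nonterminals as concept names, and let $\T_G$ contain
$(A_0\sqcap X_0\sqsubseteq B_0,1)$ together with
\begin{itemize}
\item $(\top\sqsubseteq X,a)$ for $X\to a$ with $a\neq\Box$, and
$(A_0\sqsubseteq X,1)$ for $X\to\Box$;
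\item $(Y\sqcap Z\sqsubseteq X,1)$ for $X\to YZ$;
\item $(Z\sqsubseteq\exists R,1)$, $(\ran(R)\sqsubseteq A_0,1)$ and
$(\exists R.Y\sqsubseteq X,1)$ for $X\to(\Box Y)[Z]$, with a separate role name $R$
for each such rule.
\end{itemize}
In the grammar associated with $\T_G$, we have $\Lang\nt{R,R}=\{\Box\}$ and
$\Lang\nt{R,S}=\emptyset$ for $R\neq S$. Hence $\Lang\nt{\tau,A_0}=\{\Box\}$ for
every $\tau$. Apart from the first components, the rules for $\nt{\tau,X}$ thus
unfold to the rules for $X$, and induction on derivations gives
$\Lang\nt{\tau,X}=\Lang(X)$ for all $\tau$. The generated language is therefore
$x\Lang(G)$. Since $x$ can be erased, $xu\approx xm$ iff $u\approx m$, and
Lemma~\ref{lem:togrammar} gives the following.

\begin{lemma}\label{lem:totbox}
For every product theory and guarded grammar $G$, we have
$\T_G\models(A_0\sqsubseteq B_0,m)$ iff $u\approx m$ for some $u\in\Lang(G)$. If $G$
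is context-free, then $\T_G$ contains no roles.
\end{lemma}

\begin{remark}\label{rem:side}
If axiom labels are multiplied from the left, both lemmas hold with the same proofs
after the following changes. Put $v$ before its nonterminal in
Table~\ref{tab:rules}, replace $xm$ by $mx$ and $A_0\sqcap X_0$ by $X_0\sqcap A_0$,
and use $\nt{R,S}\,v\,\nt{\tau,D}\nt{R,C}$ as the context-free form of (G8).
\end{remark}

\section{The Automata}

We now construct an NFA for the class $\{u\mid u\approx m\}$, for every
non-commutative theory, and derive the polynomial upper bounds.

\subsection{Bounded Alternation}

Let $a_1,\dots,a_k$ be the letters of $m$ in order of first occurrence, and put
$m_j=m\circ0^{k-j}$. By the definition of $\Fi_n$, we have $u\approx_{\Fi_n}m$ iff
$u=a_1y_1\cdots a_ky_k$ with $a_1y_1\cdots a_jy_j\approx_{\La_{n-1}}m_j$ for all
$j$. As $\approx_{\La_{n-1}}$ is a congruence, the class of $m$ is
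\[
a_1K_1\cdots a_kK_k,\qquad\text{where}\quad
K_j=\{y\mid m_{j-1}a_jy\approx_{\La_{n-1}}m_j\}.
\]
For $n=1$ we have $K_j=\{a_1,\dots,a_j\}^*$, which gives the expression used
in~\cite{Pen21}. For $n>1$, take an NFA for the $\La_{n-1}$-class of $m_j$, and let
the states reached on $m_{j-1}a_j$ be initial; this NFA accepts $K_j$. The
construction for $\La_n$ is symmetric. By induction, $(k+1)^n$ states suffice in
both cases. For $\Fi_n\cup\La_n$ we take the product automaton.

\begin{lemma}\label{lem:nfa}
Fix $n\ge1$ and $P\in\{\Fi_n,\La_n,\Fi_n\cup\La_n\}$. An NFA for the
$\approx_P$-class of a word is computable in polynomial time.
\end{lemma}

\subsection{The Free Theory}

This recursion becomes exponential when $n$ is unbounded, so the free theory needs
another construction. Let $w=b_1\cdots b_n$, and write $w(i,j]=b_{i+1}\cdots b_j$.
A \emph{jump} of $w$ is a triple $(j,C,i)$ such that $0\le i\le j\le n$ and $C$ is
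the content both of a suffix of $w(0,j]$ and of a prefix of $w(i,n]$. A \emph{walk}
on $w$ leads from position $0$ to position $n$ by two kinds of moves. It can step
from $i-1$ to $i$, reading $b_i$. It can also use a jump $(j,C,i)$ to go from $j$
to $i$, reading any word in $C^*$.

This definition is invariant under reversal, and the jumps of a factor of $w$ are,
after renumbering, jumps of $w$. A jump from $j$ never moves forward and reads only
letters of $w(0,j]$. Therefore:
\begin{itemize}
\item[$(*)$] If the first occurrence of $a$ in $w$ is $b_j$, then a walk reads its
first $a$ in the step by which it first reaches position $j$.
\end{itemize}

\begin{lemma}\label{lem:walk}
If $w$ is irreducible, then $u\sim w$ iff some walk on $w$ reads $u$.
\end{lemma}

\begin{proof}
We use induction on $|c(w)|$; the case $w=\eps$ is clear. Write
$w\circ0=w(0,j_0-1]$ and $w\circ1=w(i_0+1,n]$; both words are irreducible. Let
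$a=b_{j_0}$ and $a'=b_{i_0+1}$. These are the first occurrence of $a$ and the last
occurrence of $a'$ in $w$.

Suppose that a walk reads $u$. Then $c(u)=c(w)$. By $(*)$, the prefix $u'$ of $u$
before the first $a$ is read by moves that lead from $0$ to $j_0-1$ and stay below
$j_0$. Any jump $(j,C,i)$ among them has $a\notin C$, so a prefix of $w(i,n]$ with
content $C$ ends before $b_{j_0}$. Hence these moves form a walk on $w\circ0$, and
$u'\sim w\circ0$ by induction. In particular $u'=u\circ0$. By symmetry
$u\circ1\sim w\circ1$, and so $u\sim w$.

Conversely, let $u\sim w$. Then $u$ begins with $(u\circ0)a$ and ends with
$a'(u\circ1)$. By induction, there is a walk $W_0$ on $w\circ0$ that reads
$u\circ0$, and a walk $W_1$ on $w\circ1$ that reads $u\circ1$. Within $w$, they lead
from $0$ to $j_0-1$ and from $i_0+1$ to $n$. We compare the first $a$ of $u$ with
its last $a'$.

If the first $a$ comes earlier, then $u=(u\circ0)\,a\,y\,a'(u\circ1)$ for some $y$.
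Both $w(0,j_0]$ and $w(i_0,n]$ have content $c(w)$, so $i_0\le j_0$, since otherwise
the second rule of Proposition~\ref{prop:rewrite} would apply to $w$. Thus
$(j_0,c(w),i_0)$ is a jump. We follow $W_0$, step, read $y$ in this jump, step, and
follow $W_1$.

If the two occurrences coincide, then $a=a'$ occurs only once in $u$. As $w$ arises
from $u$ by deleting letters, it occurs only once in $w$, and $j_0=i_0+1$. One step
joins $W_0$ to $W_1$.

Otherwise, every $a'$ precedes every $a$ in $u$, and hence also in $w$. Then the
first $a$ of $u$ lies in $u\circ1$, and $b_{j_0}$ is the first $a$ of $w\circ1$. By
$(*)$, the walk $W_1$ is at position $j_0$ just after reading its first $a$. We
follow $W_0$, step to $j_0$, and continue with the rest of $W_1$.\qed
\end{proof}

Walks are simulated by an NFA with $\eps$-transitions. It has a state for each
position $j$, and a state $(j,C)$ with loops on $C$ for each content $C$ of a suffix
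of $w(0,j]$. For each $j$ these contents form a chain. Taking for $w$ the
irreducible form of $m$, we obtain the next result.

\begin{theorem}\label{thm:freenfa}
An NFA with at most $(|m|+1)(|c(m)|+2)$ states for the $\sim$-class of $m$ is
computable in polynomial time.
\end{theorem}

From now on we assume that $\eps$-transitions have been removed.

\subsection{The Tractable Cases}

Whether a context-free grammar and an NFA have a word in common is decidable in
polynomial time~\cite{HU79}. Lemmas~\ref{lem:togrammar} and~\ref{lem:nfa} and
Theorem~\ref{thm:freenfa} therefore give the following.

\begin{theorem}\label{thm:elh}
For every fixed non-commutative product theory, monomial entailment for TBoxes
without range restrictions is in \PTime.
\end{theorem}

The algorithm of~\cite{Pen21} takes the order of the labels from the leaves of a
completion proof, which need not be the order prescribed by the models. Those leaf
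words form a context-free language. If one adopts them as the definition of
provenance, our automata give \PTime for every non-commutative product theory.

With range restrictions, we have to follow the copies of a parameter. In the
left-absorbing theory only the first copy matters. For a node $t$ of a derivation in
normal form, define $f_t$ like $u_t$, except that after each concatenation every
$\Box$ but the first is erased. By induction, $f_t$ has at most one $\Box$ and
$f_t\approx_{\Fi_1}u_t$.

Fix an NFA for the $\Fi_1$-class of the target word. A \emph{trace} of a word
without $\Box$ is a pair $(i,j)$ of states such that the word leads from $i$ to $j$.
A trace of $f\Box f'$ is a tuple $(i,i',j',j)$ such that $f$ leads from $i$ to $i'$
and $f'$ from $j'$ to $j$. In addition, every word has the trace $\bot$. The traces
of $f_t$ are exactly those obtained from a trace of $f_{t_1}$ and one of $f_{t_2}$
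by $\bot,\bot\mapsto\bot$ and the following rules. For a concatenation they are
\begin{align*}
(i,h),(h,j)&\mapsto(i,j), & (i,h),(h,i',j',j)&\mapsto(i,i',j',j),\\
(i,i',j',h),(h,j)&\mapsto(i,i',j',j), & (i,i',j',h),(h,h',h',j)&\mapsto(i,i',j',j),
\end{align*}
and for a substitution they are
\begin{gather*}
(i,j),\bot\mapsto(i,j),\qquad (i,i',j',j),(i',j')\mapsto(i,j),\\
(i,i',j',j),(i',i'',j'',j')\mapsto(i,i'',j'',j).
\end{gather*}
Symmetrically, keeping the last $\Box$ defines words $l_t\approx_{\La_1}u_t$, with
traces in an NFA for the $\La_1$-class.

Consider the triples $(X,\theta,\theta')$ such that, for the root $t$ of some
derivation from $X$, $\theta$ is a trace of $f_t$ and $\theta'$ is a trace of $l_t$.
There are polynomially many, and they are computed by applying the rules to both
components simultaneously until nothing new appears. For the regular theory, we
accept if in some triple $(X_0,\theta,\theta')$ both traces pair an initial with a
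final state. For the two absorbing theories we inspect only one trace, and for the
trivial theory none.

\begin{theorem}\label{thm:regular}
Monomial entailment is in \PTime for the trivial, left-absorbing, right-absorbing
and regular theories.
\end{theorem}

\section{Small Derivations}

In the other theories, many copies of a parameter can matter. We show that small
derivations still suffice. Throughout this section, $P$ is a set from
Proposition~\ref{prop:list} other than $\emptyset$ and $\{\eps\}$. Such a set is
prefix-closed, and each $\pi\in P$ satisfies $\pi0^*\subseteq P$ or
$\pi1^*\subseteq P$. Let $\nu(k)$ be the number of addresses in $P$ of length at
most $k$.

\subsection{Marks}

Let $U$ be a word with $k$ different letters. We view each $U\circ\pi$ with
$|\pi|\le k$ as an interval of $U$. An address $\pi0\in P$ of length at most $k$
\emph{marks} the position just after $U\circ\pi0$, and an address $\pi1\in P$ of
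length at most $k$ marks the position just before $U\circ\pi1$. This position is
the first, respectively last, occurrence of its letter in $U\circ\pi$. Marks are a
variant of the turtle programs and rankers of~\cite{STV01,WI09}.

Write $U=y_0b_1y_1\cdots b_Ny_N$, where $b_1,\dots,b_N$ are the marked occurrences;
thus $N<\nu(k)$. The \emph{chain automaton} of $U$ has states $0,\dots,N$, a
transition from $i-1$ to $i$ on $b_i$, and loops at $i$ on the letters of $y_i$.
State $0$ is initial and state $N$ is final.

\begin{lemma}\label{lem:marks}
(i) If the chain automaton of $U$ accepts $U'$, then $U'\approx_PU$.
(ii) If an interval $I$ of $U$ contains a mark, then it contains a mark that is the
first or the last occurrence of its letter in $I$.
\end{lemma}

\begin{proof}
(i) Let $U'=y'_0b_1\cdots b_Ny'_N$ with $c(y_i')\subseteq c(y_i)$. For $\pi\in P$
with $|\pi|\le k$, the interval $U\circ\pi$ is delimited by marks or by the ends of
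$U$, so it has the form $y_ib_{i+1}\cdots b_jy_j$. Let
$V_\pi=y'_ib_{i+1}\cdots b_jy'_j$. Since $\pi0^*\subseteq P$ or $\pi1^*\subseteq P$,
every letter of $U\circ\pi$ has a marked occurrence in $U\circ\pi$. Hence
$c(V_\pi)=c(U\circ\pi)$. If $\pi0\in P$ and $|\pi|<k$, then $V_{\pi0}$ is a prefix
of $V_\pi$ followed by the only letter of $V_\pi$ that it lacks, and so
$V_{\pi0}=V_\pi\circ0$. The case $\pi1$ is symmetric. By induction
$V_\pi=U'\circ\pi$. For longer addresses, $U\circ\pi=U'\circ\pi=\eps$.

(ii) Take a shortest address $\pi d$ whose mark lies in $I$. The marks that delimit
$U\circ\pi$ come from shorter addresses and are outside $I$. Hence $I$ is contained
in $U\circ\pi$, and the mark of $\pi d$ is as required.\qed
\end{proof}

\subsection{Labelling a Derivation}

Given an NFA and a binary relation $p$ on its states, let $h_p(u)$ be the set of
pairs $(i,j)$ such that $u$ leads from $i$ to $j$ when the transitions on $\Box$ are
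the pairs in $p$. This set is monotone in $p$. With ``$;$'' for composition of
relations,
\begin{equation}\label{eq:h}
h_p(yz)=h_p(y)\,;h_p(z),\qquad h_p(y[z])=h_{h_p(z)}(y).
\end{equation}
We say that $u$ \emph{realises} $(p,r)$ if $r\subseteq h_p(u)$.

Let $G$ be a grammar in normal form with $g$ nonterminals. Fix a derivation of
$U\in\Lang(G)$, and take as the NFA the chain automaton of $U$. We assign to each
node $t$ a word $\mu_t$ and a family of disjoint, possibly empty, intervals of $U$.
They are the \emph{occurrences} of $t$, and each spells $u_t[\mu_t]$. The
subintervals of these occurrences that replace the symbols $\Box$ of $u_t$ are the
\emph{slots} of $t$. The assignment goes top-down.
\begin{itemize}
\item The root has $\mu_t=\eps$ and the single occurrence $U$.
\item At a concatenation, $\mu_{t_1}=\mu_{t_2}=\mu_t$, and each occurrence of $t$
splits into an occurrence of $t_1$ and one of $t_2$.
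\item At a substitution, $t_1$ has the same occurrences as $t$, with
$\mu_{t_1}=u_{t_2}[\mu_t]$. The occurrences of $t_2$ are the slots of $t_1$, and
$\mu_{t_2}=\mu_t$.
\end{itemize}
The \emph{span} of an interval is the pair $(i,j)$ such that $i$ marks precede the
interval and $j-i$ marks lie in it. The \emph{label} of $t$ is $(p_t,r_t)$, where
$p_t$ is the set of spans of its slots and $r_t$ is the set of spans of its
occurrences. The word $u_t$ realises this label, and the label of the root is
$(\emptyset,\{(0,N)\})$. By construction,
\begin{align}
&r_t\subseteq r_{t_1};r_{t_2},\quad p_t=p_{t_1}\cup p_{t_2}
  &&\text{at a concatenation,}\label{eq:conc}\\
&r_{t_1}=r_t,\quad r_{t_2}=p_{t_1},\quad p_{t_2}=p_t
  &&\text{at a substitution.}\label{eq:subst}
\end{align}
Together with~\eqref{eq:h}, this yields a \emph{replacement property}: if two words
realise the labels of $t_1$ and $t_2$, then the rule at $t$ combines them into a
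word that realises the label of $t$.

For a set $r$ of spans, let $r^+$ contain those $(i,j)\in r$ with $i<j$, viewed as
\emph{blocks} $\{i+1,\dots,j\}$. The blocks of $r_t$ are pairwise disjoint, and so
are those of $p_t$. For sets with this property, say that $s$ \emph{refines} $r$ if
each block of $s$ is contained in a block of $r$, and define
\[
\Phi(r)=\sum_{B\in r^+}(2|B|-1).
\]
Removing, shrinking or splitting a block decreases $\Phi$. Hence, if $s$ refines
$r$, then $\Phi(s)\le\Phi(r)$, with equality only if $s^+=r^+$.

Since $p_t$ refines $r_t$, the \emph{weight} $\omega(t)=\Phi(r_t)-\Phi(p_t)$ is
non-negative. The root has weight at most $2N$, and
\begin{equation}\label{eq:super}
\omega(t)\ge\omega(t_1)+\omega(t_2).
\end{equation}
At a substitution this is an equality by~\eqref{eq:subst}. At a concatenation, the
occurrences of $t_1$ are disjoint from those of $t_2$, so
$\Phi(r_{t_1})+\Phi(r_{t_2})\le\Phi(r_t)$ and
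$\Phi(p_{t_1})+\Phi(p_{t_2})=\Phi(p_t)$. We call $t$ \emph{light} if $\omega(t)=0$,
and \emph{heavy} otherwise. The label of a light node can be large, but a
five-state automaton suffices to enforce it.

\begin{lemma}\label{lem:light}
If $t$ is light, then some derivation from $X_t$ with $O(g)$ different subtrees
yields a word that realises $(p_t,r_t)$.
\end{lemma}

\begin{proof}
Say that $\Box$ loops at $i$ if $(i,i)\in p_t$. If $(i,i)\in r_t$, then every symbol
of $u_t$ loops at $i$. Now let $(i,j)\in r_t^+$ be the span of an occurrence $I$. As
$p_t^+=r_t^+$, a single slot in $I$ contains all marks of $I$. All slots spell the
same word, so by Lemma~\ref{lem:marks}(ii) this is the first or the last slot in
$I$. Thus $(i,j)\in p_t$, and $u_t$ can be split at its first or its last $\Box$ so
that all symbols to the left loop at $i$ and all symbols to the right loop at $j$.

Let $u_t=y\Box y'=z\Box z'$ be the splittings at the first and the last $\Box$. It
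follows that $(p_t,r_t)$ is realised by every word in
\[
K=c(u_t)^*\ \cap\ c(y)^*\,\Box\,c(y')^*\ \cap\ c(z)^*\,\Box\,c(z')^* ,
\]
where the last two terms are omitted if $u_t$ has no $\Box$. Clearly $u_t\in K$. The
three terms have NFAs with one, two and two states. Take their disjoint union, and
let $q$ be its set of transitions on $\Box$. Whether $u\in K$ depends only on the
relation $h_q(u)$ in this automaton.

For this automaton there are at most $2^{50}g$ triples $(X,p,h_p(u))$ with
$u\in\Lang(X)$. They are generated bottom-up by the rules of $G$ and~\eqref{eq:h}.
When a triple is first generated, assign to it the derivation built from those
assigned to its premises. Every subtree of an assigned derivation is again an
assigned derivation. The one assigned to $(X_t,q,h_q(u_t))$ yields a word in
$K$.\qed
\end{proof}

\subsection{Pruning}

Say that $t'$ \emph{covers} $t$ if $X_{t'}=X_t$, $p_{t'}\subseteq p_t$ and
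$r_t\subseteq r_{t'}$. This relation is reflexive and transitive. If $t'$ covers
$t$, then every word that realises the label of $t'$ realises the label of $t$.

We rebuild the derivation recursively, starting at the root. To process a node $t$,
choose a deepest node $s$ of its subtree that covers $t$. If $s$ is light, return
the derivation that Lemma~\ref{lem:light} provides for $s$. If $s$ is heavy,
\emph{keep} $s$ with its rule, and process its children, if any. By the replacement
property, the result yields a word that realises the label of $t$. At the root we
obtain a word $U'\in\Lang(G)$ accepted by the chain automaton, and $U'\approx_PU$ by
Lemma~\ref{lem:marks}(i).

\begin{lemma}\label{lem:kept}
At most $2N(4N+1)(g+1)^2$ nodes are kept.
\end{lemma}

\begin{proof}
By~\eqref{eq:super}, the heavy nodes are closed under ancestors and form a tree with
at most $2N$ leaves. Fix one branch of this tree. Along it, $\Phi(r_t)$ and
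$\omega(t)$ never increase and lie between $0$ and $2N$. So the branch splits into
at most $4N+1$ \emph{segments} on which both are constant. We show that a segment
has fewer than $(g+1)^2$ kept nodes.

Let $t'$ be a child of $t$ in the same segment. Then $r_{t'}$ refines $r_t$, and
by~\eqref{eq:conc} and~\eqref{eq:subst} one of $p_t,p_{t'}$ refines the other. The
values of $\Phi$ agree, so $r_{t'}^+=r_t^+$ and $p_{t'}^+=p_t^+$. We claim:
\begin{enumerate}
\item[(a)] $r_t\subseteq r_{t'}$;
\item[(b)] if $u_t$ contains $\Box$, then $p_{t'}\subseteq p_t$.
\end{enumerate}
Only spans $(i,i)$ remain to be checked, and these are inherited by subintervals.
For (a), it suffices that every occurrence of $t$ contains one of $t'$. This is
clear unless $t'=t_2$ at a substitution. In that case $t'$ has an occurrence because
it is heavy, so $u_{t_1}$ contains $\Box$, as needed. Claim (b) follows
from~\eqref{eq:conc} and~\eqref{eq:subst} unless $t'=t_1$ at a substitution. In that
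case $u_{t_2}$ contains $\Box$, so each occurrence of $t_2$ contains a slot of
$t_2$. Hence $(i,i)\in p_{t_1}=r_{t_2}$ implies $(i,i)\in p_{t_2}=p_t$.

Let $s_1,s_2,\dots$ be the kept nodes of the segment, from the top. By construction,
none of them is covered by a later one, and $s_{i+1}$ covers the child of $s_i$ on
the branch. By (a), $r_{s_i}\subseteq r_{s_{i+1}}$. By (b),
$p_{s_{i+1}}\subseteq p_{s_i}$ if $u_{s_i}$ contains $\Box$. If $u_{s_i}$ has no
$\Box$, then $p_{s_i}=\emptyset$. So the kept nodes without $\Box$ have pairwise
different nonterminals, and so do the nodes in any run of consecutive kept nodes
with $\Box$. This leaves at most $g+(g+1)g$ kept nodes.\qed
\end{proof}

The new derivation thus consists of $O(\nu(k)^2g^2)$ kept nodes and derivations from
Lemma~\ref{lem:light}. Each of the latter has $O(g)$ different subtrees, and hence
height $O(g)$.

\begin{theorem}\label{thm:small}
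Let $\approx_P$ be non-commutative, and let $G$ be in normal form with $g$
nonterminals. For each $U\in\Lang(G)$ with $k$ different letters, some
$U'\in\Lang(G)$ with $U'\approx_PU$ has a derivation with $O(\nu(k)^2g^3)$ different
subtrees and at most $\nu(k)^2\,2^{O(g)}$ nodes.
\end{theorem}

\subsection{The Upper Bounds}

By Lemma~\ref{lem:togrammar}, we have to decide whether a grammar in normal form
generates a word equivalent to a target word. Let first $P$ be $\Fi_n$, $\La_n$ or
$\Fi_n\cup\La_n$. Then $\nu(k)\le2(k+1)^n$. By Theorem~\ref{thm:small} we can guess
a derivation of polynomial size, stored as a directed acyclic graph in which equal
subtrees are shared.

We evaluate this graph bottom-up. After each operation we replace the word by its
subword $b_1\cdots b_N$ of marks, treating $\Box$ as a letter. By
Lemma~\ref{lem:marks}(i) and the compatibility of $\approx_P$ with both operations,
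the word stored at $t$ is equivalent to $u_t$. Its length is below
$\nu(|\Sigma|+1)$, so the evaluation takes polynomial time. Finally we compare the
result with the target at the polynomially many relevant addresses. For the
commutative theory, we run the same procedure with $P=\Fi_1$ and compare only the
contents at the end. The trivial theory is covered by Theorem~\ref{thm:regular}.

\begin{theorem}\label{thm:np}
For every fixed product theory other than the free one, monomial entailment is in
\NP.
\end{theorem}

For the free theory, take the NFA of Theorem~\ref{thm:freenfa} for the target. An
alternating machine verifies a triple $(X,p,r)$, meaning that $h_p(u)=r$ for some
$u\in\Lang(X)$, by guessing a rule for $X$ and using~\eqref{eq:h}.
\begin{itemize}
\item For $X\to a$, it checks that $r=h_p(a)$.
\item For $X\to YZ$, it guesses $r_1,r_2$ with $r=r_1;r_2$ and verifies both
$(Y,p,r_1)$ and $(Z,p,r_2)$.
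\item For $X\to Y[Z]$, it guesses $q$ and verifies both $(Y,q,r)$ and $(Z,p,q)$.
\end{itemize}
It starts from a guessed triple $(X_0,\emptyset,r)$ in which $r$ relates an initial
to a final state. The machine decides our problem in polynomial space. Since
$\nu(k)<2^{k+1}$, Theorem~\ref{thm:small} gives every accepted input an accepting
computation tree of at most exponential size. By Ruzzo's theorem~\cite{Ruz80},
alternating space $s$ with accepting trees of size $z$ can be simulated in
deterministic space $O(s\log z)$.

\begin{theorem}\label{thm:pspace}
For the free theory, monomial entailment is in \PSpace.
\end{theorem}

\section{The Lower Bounds}

By Lemma~\ref{lem:totbox} it suffices to construct guarded grammars. Two of the
bounds are routine and need no roles. Non-emptiness of context-free grammars is
\PTime-hard~\cite{JL76}; erasing all terminals and taking $m=\eps$ gives
\PTime-hardness for every theory. For the commutative theory, take a formula in
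conjunctive normal form over $x_1,\dots,x_n$ and use its clauses as letters. Let
$X_0\to X_1\cdots X_n$, where $X_i$ produces either the list of clauses containing
$x_i$ or the list of those containing $\neg x_i$. Some generated word is equivalent
to the list of all clauses iff the formula is satisfiable.

\begin{lemma}\label{lem:easy}
Already for TBoxes without roles, monomial entailment is \PTime-hard for every
product theory, and \NP-hard for the commutative theory $\approx_{\{\eps\}}$.
\end{lemma}

The remaining bounds use copying. Let $\psi=Q_1x_1\cdots Q_nx_n\,\varphi$ be a
quantified Boolean formula, where $\varphi$ is a conjunction of non-empty clauses.
Let $\ell_1,\dots,\ell_s$ be the occurrences of literals in $\varphi$, listed clause
by clause. Our letters are the $2n$ literals and separators $\alpha_i,\beta_i$
$(1\le i\le n)$ and $\#_0,\dots,\#_s$. Let the word $\gamma$ list all literals, and
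let $\gamma_h$ list all literals except $\ell_h$. Define
\[
m_{n+1}=\#_0\,\gamma_1\,\#_1\cdots\gamma_s\,\#_s,\qquad
m_i=\gamma\,\alpha_i\,m_{i+1}\,\beta_i\quad(1\le i\le n).
\]
The nonterminal $X_{n+1}$ generates the words obtained from $m_{n+1}$ by
\emph{selecting} one occurrence $\ell_h$ in each clause and replacing $\gamma_h$ by
$\gamma_h\Box\gamma_h$. One auxiliary nonterminal per clause suffices for this. The
other rules are $X_0\to(\Box X_1)[\eps]$ and, for $1\le i\le n$,
\begin{align*}
Y_\ell&\to\gamma\,(\Box\,\gamma\,\alpha_i\,X_{i+1}\,\beta_i)[\Box\,\ell]
   &&\text{for }\ell\in\{x_i,\neg x_i\},\\
X_i&\to Y_{x_i}\ \mid\ Y_{\neg x_i}&&\text{if }Q_i=\exists,\\
X_i&\to Y_{x_i}Y_{\neg x_i}&&\text{if }Q_i=\forall.
\end{align*}
This grammar $G_\psi$ is guarded, and both $G_\psi$ and $m_1$ have polynomial size.
The parameter collects the literals that have been made false.

For $a\in c(u)$, let $u\triangleleft a$ be the prefix of $u$ before the first $a$,
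and $a\triangleright u$ the suffix after the last $a$. Then $u\triangleleft a$ is
$u\circ0^j$ for the least $j$ with $a\notin c(u\circ0^j)$, and dually for
$a\triangleright u$. Hence both operations preserve $\sim$.

\begin{lemma}\label{lem:qbf}
The formula $\psi$ is true iff $u\sim m_1$ for some $u\in\Lang(G_\psi)$.
\end{lemma}

\begin{proof}
Let $z=z_1\cdots z_{i-1}$ with $z_j\in\{x_j,\neg x_j\}$. Say that $z$ \emph{wins} if
$Q_ix_i\cdots Q_nx_n\,\varphi$ holds when the literals in $z$ are false. We show by
downward induction on $i$ that $z$ wins iff $u[z]\sim m_i$ for some
$u\in\Lang(X_i)$. The case $i=1$ is the lemma.

Let $i=n+1$. If $z$ wins, select a true literal $\ell_h$ in each clause. It does not
occur in $z$, so $\gamma_hz\gamma_h\sim\gamma_h$ by~\eqref{eq:absorb}, and
$u[z]\sim m_{n+1}$. If $z$ does not win, every selection includes some $\ell_h$ that
occurs in $z$. Then $\ell_h$ occurs in
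$\#_{h-1}\triangleright(u[z]\triangleleft\#_h)$ but not in
$\#_{h-1}\triangleright(m_{n+1}\triangleleft\#_h)=\gamma_h$, so
$u[z]\not\sim m_{n+1}$.

Let $i\le n$. With parameter $z$, the nonterminal $Y_\ell$ produces the factors
\[
\gamma\,z\ell\,\gamma\,\alpha_i\,y[z\ell]\,\beta_i\ \sim\
\gamma\,\alpha_i\,y[z\ell]\,\beta_i,\qquad y\in\Lang(X_{i+1}),
\]
and $y[z\ell]$ contains neither $\alpha_i$ nor $\beta_i$. The word $u[z]$ consists
of one such factor if $Q_i=\exists$, and of one for each literal $\ell$ of $x_i$ if
$Q_i=\forall$. If $z$ wins, the induction hypothesis lets us choose these factors
equivalent to $m_i$, and $m_im_i\sim m_i$. Conversely, let $u[z]\sim m_i$. Then
$\alpha_i\triangleright(u[z]\triangleleft\beta_i)$ and
$(\alpha_i\triangleright u[z])\triangleleft\beta_i$ are both equivalent to
$m_{i+1}$. These are the words $y[z\ell]$ of the first and the last factor. By
induction, $z\ell$ wins for each literal $\ell$ used, and so $z$ wins.\qed
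\end{proof}

Now suppose that all quantifiers are existential, and that $P$ contains
$\Fi_2=0^*1^*$ or $\La_2=1^*0^*$. If $\varphi$ is satisfiable, then some
$u\in\Lang(G_\psi)$ satisfies $u\sim m_1$, and hence $u\approx_Pm_1$. Assume that
$\varphi$ is unsatisfiable, and let $u\in\Lang(G_\psi)$. Each separator occurs once
in $u$. As in the proof above, there is an $h$ such that $\ell_h$ occurs between
$\#_{h-1}$ and $\#_h$ in $u$, but not in $m_1$. This factor of $u$ is both
$\#_{h-1}\triangleright(u\triangleleft\#_h)$ and
$(\#_{h-1}\triangleright u)\triangleleft\#_h$. Its content is therefore determined
by the contents at the addresses in $0^*1^*$, and also by those at the addresses in
$1^*0^*$. Hence $u\not\approx_Pm_1$.

\begin{theorem}\label{thm:hard}
Monomial entailment is \PSpace-hard for the free theory, and \NP-hard for every
product theory $\approx_P$ with $\Fi_2\subseteq P$ or $\La_2\subseteq P$.
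\end{theorem}

By Proposition~\ref{prop:list}, no product theory has been left out. The upper
bounds of Theorems~\ref{thm:elh}, \ref{thm:regular}, \ref{thm:np}
and~\ref{thm:pspace} match the lower bounds of Lemma~\ref{lem:easy} and
Theorem~\ref{thm:hard}, which gives our main result.

\begin{theorem}\label{thm:main}
For a fixed product theory, monomial entailment in \ELHr is
\begin{enumerate}
\item \PTime-complete if the theory is the trivial, left-absorbing, right-absorbing
or regular one;
\item \PSpace-complete if it is the free theory; and
\item \NP-complete in all other cases.
\end{enumerate}
For TBoxes without range restrictions, it is \NP-complete for the commutative theory
$\approx_{\{\eps\}}$ and \PTime-complete for every other product theory.
\end{theorem}

\section{Conclusions}

We have determined the complexity of monomial entailment in \ELHr for every
idempotent product that is specified by monoid identities. There are two
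independent sources of hardness. Commutativity hides the order in which the labels
first appear. Range restrictions copy annotations, and beyond the regular theory the
product can test many copies separately. Any identity not implied by idempotency
bounds the number of relevant positions by a polynomial, which keeps the problem in
\NP. In the free theory there can be exponentially many, enough to evaluate
quantified Boolean formulas.

Our results concern one fixed theory at a time, and the degrees of the polynomials in
Lemma~\ref{lem:nfa} and Theorem~\ref{thm:np} grow with its height in the lattice. We
leave open whether this growth is necessary. We have also not treated products that
are not idempotent, or conjunctive queries. Lemma~\ref{lem:togrammar} does not use
idempotency, so it may serve as a starting point for the former.

\end{document}
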